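\documentclass{article}
\usepackage{amsmath,amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newcommand{\E}{\mathsf{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ind}{\mathbf{1}}

\begin{document}

\title{A short proof of semi-tractability for the weighted stochastic mesh
algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the complexity bound of Belomestny, Kaledin and
Schoenmakers for the weighted stochastic mesh (WSM) algorithm. We consider
optimal stopping of a Markov chain in $\R^d$ over finitely many dates. The
rewards are nonnegative and grow at most linearly, and the transition densities
are computable and obey a Gaussian upper bound. For a fixed problem of this
kind, mean absolute error $\varepsilon$ is reached at cost
$O(\varepsilon^{-4})$, with an explicit constant depending on $d$ and on the
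other parameters. This implies the known bound
$O(\varepsilon^{-4}\log^{d+2}(1/\varepsilon))$, and the truncation step of the
algorithm may be omitted. The proof combines a conditional variance estimate
with the Cauchy--Schwarz inequality, and the random denominators of the mesh
weights never have to be estimated.
\end{abstract}

\section{Introduction}

The value of an optimal stopping problem, such as the price of a Bermudan
option, is usually computed by backward induction. At each date a conditional
expectation must be approximated, for example by regression \cite{LS}, by
quantization \cite{BPP}, or on a stochastic mesh \cite{BG}. Let
$\mathcal C(\varepsilon,d)$ be the cost of reaching accuracy $\varepsilon$ in
dimension $d$. Belomestny, Kaledin and Schoenmakers \cite{BKS} call a problem
\emph{semi-tractable} if some algorithm achieves
\begin{equation}\label{semi}
\lim_{d\to\infty}\lim_{\varepsilon\to0}
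\frac{\log\mathcal C(\varepsilon,d)}{d\log(1/\varepsilon)}=0 .
\end{equation}
They observe that the bounds they cite for regression (at fixed smoothness) and
for quantization do not give \eqref{semi}. Their main result is that a
truncated mesh method, the WSM algorithm, does. For rewards of linear growth,
under a Gaussian upper bound on the transition densities and a moment condition
on the chain, its complexity is of order
$\varepsilon^{-4}\log^{d+2}(1/\varepsilon)$.

The proof in \cite{BKS} has three stages. First, the problem is replaced by an
auxiliary dynamic program on a ball. Next, the mesh weights are compared with
ideal weights built from the marginal densities of the chain. This yields two
error terms, each of which is split into a diagonal and an off-diagonal part.
Finally, the radius of the ball is balanced against the number of paths.

We show that these stages can be avoided. Conditionally on the current layer of
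the mesh, the actual weights give an unbiased estimate. Its variance is bounded
by an integral containing one of the weights, and the weights add up to one. So
they disappear when the errors are summed over the layer. What remains is a
Gaussian integral over the whole space, and no ball is needed to make it
finite. As a by-product we lose both the moment condition and the factor
$\log^{d+2}(1/\varepsilon)$.

Several ingredients are known. The weights are the average density weights of
Broadie and Glasserman \cite{BG}, and their unbiasedness is that of the balance
heuristic of Veach and Guibas \cite{VG}. The propagation of errors in the
empirical $L^1$ norm is taken from \cite{BKS}. The closest antecedent of our
one-step estimate is due to Kusuoka and Morimoto \cite{KM}; we refer to its
restatement in \cite[Propositions~12--14]{Mo}. For H\"ormander type diffusions,
it contains the same conditional mean and variance computation, a majorant of
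product form for the density, and a root mean square bound of order
$N^{-(1-\delta)/2}$, $\delta>0$, on a mesh of $N$ paths. Our
Proposition~\ref{step} is an $L^1$ variant of that bound. The step we add is to
use one factor of the majorant as a Cauchy--Schwarz weight, which gives the
rate $N^{-1/2}$ with no loss. This rate also appears in
\cite[Theorem~4.2]{DHO}, but with constants involving ratios of transition
densities, which are unbounded already for a Gaussian random walk. The
extension of the mesh method to control problems in \cite{BSZ} uses other
weights and needs lower bounds for the densities on compact sets.

Section~\ref{sec:disc} recalls the algorithm and states the results in discrete
time. Section~\ref{sec:cont} draws the consequence for diffusions. The proofs
are in Section~\ref{sec:proofs}, and they use no result from the works cited
above.

\section{Discrete time optimal stopping problems}\label{sec:disc}

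Fix $L\ge1$. Let $(Z_l)$ be a time homogeneous Markov chain in $\R^d$ with
$l$-step transition densities $p_l(y|x)$. Put $p=p_1$ and
$Pf(x)=\int f(y)p(y|x)\,dy$. The chain starts at $x_0$, except under $\E_x$,
where it starts at $x$. For Borel rewards $g_0,\dots,g_L\ge0$, the value
functions
\[
U_l(x)=\sup_{\tau\le L-l}\E_x\,g_{l+\tau}(Z_\tau),
\]
with $\tau$ running over stopping times, satisfy
\[
U_L=g_L,\qquad U_l=\max\{g_l,PU_{l+1}\},\quad 0\le l<L .
\]
The quantity to be computed is $U_0=U_0(x_0)$.

The WSM algorithm has two parameters, a number of paths $N$ and a radius
$R\in(0,\infty]$. Let $B_R=\{x:|x-x_0|\le R\}$, so that $R=\infty$ means no
truncation. Draw independent copies $Z^{(1)},\dots,Z^{(N)}$ of the chain and
define
\begin{equation}\label{weights}
w_{l,i}(y)=\frac{p(y|Z_l^{(i)})}{\sum_{m=1}^Np(y|Z_l^{(m)})},
\qquad\text{so that}\qquad \sum_{i=1}^Nw_{l,i}(y)\le1 .
\end{equation}
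Here $0/0=0$. Set $\overline U_L=g_L\ind_{B_R}$ and, for $l=L-1,\dots,0$,
\[
\overline U_l(Z_l^{(i)})=\ind_{B_R}(Z_l^{(i)})
\max\Bigl\{g_l(Z_l^{(i)}),\
\sum_{j=1}^Nw_{l,i}(Z_{l+1}^{(j)})\,\overline U_{l+1}(Z_{l+1}^{(j)})\Bigr\}.
\]
The output is $\overline U_0=\overline U_0(x_0)$.

\subsection{Cost estimation}

Each date requires $N^2$ values of $p$ and $O(N^2)$ arithmetic operations. As
in \cite{BKS}, we count the cost of one run as $c_f^{(d)}LN^2$, where
$c_f^{(d)}$ is the cost of evaluating $p$ once. It does not depend on $R$. The
complexity $\mathcal C(\varepsilon,d)$ is the cost of a run with
$\E|\overline U_0-U_0|\le\varepsilon$.

\subsection{Error and complexity analysis}

We begin with the error made in a single step.

\begin{prop}\label{step}
Let $\phi,\psi,f:\R^d\to[0,\infty)$ be Borel functions with
$\int f^2\psi<\infty$ and $p(y|x)\le\phi(x)\psi(y)$ for all $x,y$. Then for
$0\le l<L$,
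\[
\frac1N\sum_{i=1}^N\E\Bigl|\sum_{j=1}^Nw_{l,i}(Z_{l+1}^{(j)})f(Z_{l+1}^{(j)})
-Pf(Z_l^{(i)})\Bigr|
\le\Bigl(\frac{\E\,\phi(Z_l)}{N}\int f^2\psi\Bigr)^{1/2}.
\]
\end{prop}

Write $\gamma_s(z)=(2\pi s)^{-d/2}e^{-|z|^2/(2s)}$. We assume that there are
constants $c_g,\varkappa,\alpha>0$ such that for all $x,y\in\R^d$,
\begin{align}
g_l(x)&\le c_g(1+|x|), & 0&\le l\le L,\tag{AG}\\
p_l(y|x)&\le\varkappa\,\gamma_{\alpha l}(y-x), & 1&\le l\le L.\tag{AP}
\end{align}
These are two of the three hypotheses of \cite{BKS}.\footnote{We follow the
numbering of the arXiv version. In its Proposition~2 the minus sign in the
Gaussian exponent is missing from the statement, but is present in the proof.}
Integrating (AP) shows that $\varkappa\ge1$. Put
\[
\lambda=1+\frac{\log(\varkappa L)}{d},\qquad
K=c_g\bigl(1+|x_0|+4\sqrt{d\alpha L\lambda}\,\bigr).
\]

\begin{prop}\label{err}
Under (AG) and (AP), for all $N\ge1$ and $R\in(0,\infty]$,
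\begin{equation}\label{errb}
\E|\overline U_0-U_0|\le LK\sqrt\varkappa\,
\Bigl(\frac{(30L\lambda)^{d/4}}{\sqrt N}+2^{d/4}e^{-R^2/(8\alpha L)}\Bigr).
\end{equation}
\end{prop}

The term containing $N$ does not involve $R$, so the two parameters can be
chosen separately.

\begin{cor}\label{compl}
Assume (AG) and (AP), and let $0<\varepsilon\le K$. Take
\[
N=\bigl\lceil4\varkappa L^2K^2(30L\lambda)^{d/2}\varepsilon^{-2}\bigr\rceil,
\qquad
R^2\ge8\alpha L\log\frac{2^{1+d/4}LK\sqrt\varkappa}{\varepsilon},
\]
where $R=\infty$ is allowed. Then $\E|\overline U_0-U_0|\le\varepsilon$, and
the cost is at most
\begin{equation}\label{cost}
\mathcal C(\varepsilon,d)=
64\,c_f^{(d)}\varkappa^2K^4(30\lambda)^dL^{d+5}\,\varepsilon^{-4}.
\end{equation}
In particular, for fixed $L$ the problem is semi-tractable.
\end{cor}

Indeed, each of the two terms in \eqref{errb} is at most $\varepsilon/2$. Since
$\varepsilon\le K$, rounding up at most doubles $N$, which gives \eqref{cost}.
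The inner limit in \eqref{semi} is then $4/d$.

We also recover \cite[Proposition~5]{BKS} with its dependence on every
parameter. That statement involves the constant $c_Z$ of the third hypothesis,
\[
\E\bigl[\max_{l\le k\le L}|Z_k|\,\big|\,Z_l=x\bigr]\le c_Z(1+|x|),
\qquad x\in\R^d .
\]
This inequality forces $c_Z\ge1$, which is all we need to know about it.

\begin{cor}\label{bks}
Assume (AG) and (AP). Let $c_Z\ge1$, $0<\varepsilon<1$,
$a=1+c_Z+c_Z|x_0|$ and
\[
\ell=\log\frac{L\,a\,e^{c_Z\sqrt{\alpha L}/a}\,2^{3/4}(c_g\varkappa\vee1)}
{\varepsilon}.
\]
Suppose that
\begin{equation}\label{range}
\varepsilon\le K,\qquad\lambda\le\ell,\qquad
(1+|x_0|)^2\le16\,d\alpha L\ell .
\end{equation}
Then, with $c_1=2^{18}$ and $c_2=90$,
\begin{equation}\label{bksb}
\mathcal C(\varepsilon,d)\le c_1\alpha^2c_g^4\varkappa^2c_f^{(d)}c_2^d\,
L^{d+7}\varepsilon^{-4}\ell^{\,d+2}.
\end{equation}
Conditions \eqref{range} hold as soon as $d+\varepsilon^{-1}$ exceeds a
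threshold depending only on $c_g,\varkappa,\alpha,L$ and $|x_0|$.
\end{cor}

The bound \eqref{bksb} is derived in \cite{BKS} in this same regime, namely
$\varepsilon<1$ and $d+\varepsilon^{-1}\to\infty$, although the regime is
mentioned only in the proof. Some such restriction is necessary, because the
right side of \eqref{bksb} tends to zero with $\alpha$.

\paragraph{Discussion}
The rate $N^{-1/2}$ in \eqref{errb} cannot be improved. Take $R=\infty$ and
$g_l=0$ for $l<L$. At the mesh points the sum in \eqref{weights} equals one
almost surely, so $\overline U_0$ is the sample mean of the variables
$g_L(Z_L^{(j)})$. The constant in \eqref{cost} grows at least exponentially in
$d$, as does the one in \eqref{bksb}; semi-tractability concerns only the
exponent of $\varepsilon$.

\section{Continuous time optimal stopping for diffusions}\label{sec:cont}

Let $dX_t=b(X_t)\,dt+\sigma(X_t)\,dW_t$, $X_0=x_0$, with Lipschitz coefficients
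$b$ and $\sigma$, and let $g:[0,T]\times\R^d\to[0,\infty)$ be Lipschitz. The
value of interest is
\[
U_0^\star=\sup_{\tau\le T}\E\,g(\tau,X_\tau),
\]
where $\tau$ runs over the stopping times of the Brownian filtration. We apply
the WSM algorithm to the Euler scheme $Z_l=\overline X_{lh}$ with step $h=T/L$
and rewards $g_l=g(lh,\cdot)$. Then (AG) holds with $c_g$ independent of $L$.
Corollary~\ref{compl} yields the order of complexity found in
\cite[Proposition~10]{BKS}.

\begin{prop}\label{cont}
Suppose that the Euler scheme satisfies (AP) with $\alpha=\bar\alpha h$, where
$\bar\alpha$ and $\varkappa$ do not depend on $L$. Then $U_0^\star$ can be
computed with mean absolute error $\varepsilon$ at cost
\[
O\bigl(\varepsilon^{-2d-14}\log^{d+2}(1/\varepsilon)\bigr),
\qquad\varepsilon\to0 .
\]
The implied constant depends on the problem, including $d$.
\end{prop}

As in \cite{BKS}, this does not give semi-tractability in continuous time: for
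this bound the limit in \eqref{semi} equals $2$.

\section{Proofs}\label{sec:proofs}

\subsection{Proof of Proposition~\ref{step}}

Abbreviate $X^i=Z_l^{(i)}$, $Y^j=Z_{l+1}^{(j)}$, $w_i=w_{l,i}$ and
$S_i=\sum_jw_i(Y^j)f(Y^j)$. A prime will denote conditioning on
$X^1,\dots,X^N$. Under this conditioning the $Y^j$ are independent with
densities $p(\cdot|X^j)$, and these densities add up to the denominator of
$w_i$. Hence for every $u\ge0$, which may depend on $X^1,\dots,X^N$,
\[
\E'\sum_jw_i(Y^j)u(Y^j)=\int u(y)\,p(y|X^i)\,dy .
\]
The choice $u=f$ gives $\E'S_i=Pf(X^i)$. Independence and the choice $u=w_if^2$
give
\[
\mathsf{Var}'S_i\le\E'\sum_jw_i(Y^j)^2f(Y^j)^2
=\int w_if^2\,p(\cdot|X^i)\le\phi(X^i)\int w_if^2\psi .
\]
By the Cauchy--Schwarz inequality and $\sum_iw_i\le1$,
\begin{align*}
\sum_i\E'|S_i-Pf(X^i)|
&\le\sum_i\phi(X^i)^{1/2}\Bigl(\int w_if^2\psi\Bigr)^{1/2}\\
&\le\Bigl(\sum_i\phi(X^i)\Bigr)^{1/2}\Bigl(\int f^2\psi\Bigr)^{1/2}.
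\end{align*}
Take expectations, use the concavity of the square root, and divide by $N$.

\subsection{Proof of Proposition~\ref{err}}

\emph{Moments.} Put $v=\alpha L\lambda$ and $M=\max_{1\le k\le L}|Z_k-Z_0|$.
Since $\int e^{|z|^2/(4s)}\gamma_s(z)\,dz=2^{d/2}$, assumption (AP) gives
\begin{equation}\label{expm}
\E_xe^{|Z_k-x|^2/(4\alpha L)}\le\varkappa2^{d/2},\qquad1\le k\le L .
\end{equation}
Summing over $k$, we get
$\E_xe^{M^2/(4\alpha L)}\le L\varkappa2^{d/2}\le e^{d\lambda}$. As
$\lambda\ge1$, two applications of Jensen's inequality show that
\begin{equation}\label{mom}
\E_xe^{M^2/(4v)}\le e^d,\qquad\E_xM^2\le4dv .
\end{equation}
By (AG), therefore,
\[
U_l(x)\le c_g(1+|x|+\E_xM)\le c_g\bigl(1+|x_0|+2\sqrt{dv}+|x-x_0|\bigr).
\]
For any random vector $\xi$, Minkowski's inequality now gives
\begin{equation}\label{L2}
\E\,U_l(\xi)^2\le K^2\quad\text{whenever}\quad\E|\xi-x_0|^2\le4dv .
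\end{equation}
This applies both to $\xi=Z_l$ and to $\xi$ with density
$\gamma_{4v}(\cdot-x_0)$.

\medskip\noindent
\emph{One step.} From $|y-x_0|^2\le2|x-x_0|^2+2|y-x|^2$ and $v\ge\alpha$ we get
\[
-\frac{|y-x|^2}{2\alpha}\le\frac{|x-x_0|^2}{4v}-\frac{|y-x_0|^2}{8v}.
\]
So (AP) implies $p(y|x)\le\phi(x)\psi(y)$ with
\[
\phi(x)=e^{|x-x_0|^2/(4v)},\qquad
\psi(y)=\varkappa(4L\lambda)^{d/2}\gamma_{4v}(y-x_0).
\]
Here $\E\,\phi(Z_l)\le e^d$ by \eqref{mom}, and
$\int U_{l+1}^2\psi\le\varkappa(4L\lambda)^{d/2}K^2$ by \eqref{L2}. Since
$4e^2<30$, the bound of Proposition~\ref{step} for $f=U_{l+1}$ is at most
\[
\delta=K\sqrt\varkappa\,(30L\lambda)^{d/4}/\sqrt N .
\]

\medskip\noindent
\emph{Backward induction.} Let
$D_l^i=|\overline U_l(Z_l^{(i)})-U_l(Z_l^{(i)})|$ and
\[
\Delta_l=\frac1N\sum_i\E D_l^i,\qquad
\theta_l=\E\bigl[U_l(Z_l)\ind_{\{Z_l\notin B_R\}}\bigr].
\]
Fix $l<L$ and use the notation of the previous proof with $f=U_{l+1}$. Outside
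$B_R$ the estimate $\overline U_l$ vanishes. Inside $B_R$ we use that
$\max\{g_l(X^i),\cdot\}$ is $1$-Lipschitz. Thus
\[
D_l^i\le U_l(X^i)\ind_{\{X^i\notin B_R\}}
+|S_i-PU_{l+1}(X^i)|+\sum_jw_i(Y^j)D_{l+1}^j .
\]
Averaging over $i$, using \eqref{weights} and taking expectations, we obtain
$\Delta_l\le\theta_l+\delta+\Delta_{l+1}$. As $\Delta_L=\theta_L$ and
$\theta_0=0$,
\[
\E|\overline U_0-U_0|=\Delta_0\le L\delta+\sum_{l=1}^L\theta_l .
\]
For $R=\infty$ this is \eqref{errb}. For finite $R$, the Cauchy--Schwarz and
Markov inequalities, together with \eqref{L2} and \eqref{expm}, give
\[
\theta_l\le K\,\mathsf P(|Z_l-x_0|>R)^{1/2}
\le K\sqrt\varkappa\,2^{d/4}e^{-R^2/(8\alpha L)},
\]
and \eqref{errb} follows.

\subsection{Proof of Corollary~\ref{bks}}

Under \eqref{range} we have $K\le8c_g\sqrt{d\alpha L\ell}$. Substituting this,
$\lambda\le\ell$ and $d^2\le3^d$ into \eqref{cost} gives \eqref{bksb}. For the
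last assertion, note that $a\ge2$, so $\ell\ge6/5+\log(1/\varepsilon)$.
Consequently
\[
K/\varepsilon\ge4c_g\sqrt{d\alpha}/\varepsilon,\qquad
d\ell\ge d(\ell-1)\ge d\bigl(1/5+\log(1/\varepsilon)\bigr).
\]
Both lower bounds tend to infinity with $d+\varepsilon^{-1}$. Since
$\lambda\le\ell$ is equivalent to $d(\ell-1)\ge\log(\varkappa L)$, all three
conditions in \eqref{range} eventually hold.

\subsection{Proof of Proposition~\ref{cont}}

Below, $C$ denotes constants independent of $h$ and $\tau$. We use two standard
facts for equations with Lipschitz coefficients \cite[Chapters~4 and~10]{KP}:
\[
\E\sup_{t\le T}|X_t|^2<\infty,\qquad
\E\max_{l\le L}|X_{lh}-\overline X_{lh}|^2\le Ch .
\]
For a stopping time $\tau\le T$, put $\tau'=h\lceil\tau/h\rceil$. Then $\tau'$
is a stopping time with values in the grid, and every such stopping time arises
in this way. Since $0\le\tau'-\tau\le h$, the It\^o isometry and the first fact
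give $\E|X_{\tau'}-X_\tau|^2\le Ch$. By the second fact and the Lipschitz
property of $g$,
\[
\bigl|\E\,g(\tau,X_\tau)-\E\,g(\tau',\overline X_{\tau'})\bigr|\le C\sqrt h .
\]
The Euler scheme is Markov with respect to the Brownian filtration, so taking
suprema yields $|U_0^\star-U_0|\le C\sqrt h$. Choose $L\asymp\varepsilon^{-2}$
such that this is at most $\varepsilon/2$, and apply Corollary~\ref{compl} with
accuracy $\varepsilon/2$. Here $\alpha L=\bar\alpha T$ is fixed,
$\lambda=O(\log(1/\varepsilon))$ and $K^4=O(\lambda^2)$. Hence \eqref{cost} is
\[
O\bigl(\lambda^{d+2}L^{d+5}\varepsilon^{-4}\bigr)
=O\bigl(\varepsilon^{-2d-14}\log^{d+2}(1/\varepsilon)\bigr).
\]

\end{document}
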